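# Complexity of Joint Chance-Constrained Optimal Power Flow with Few Renewable Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a relative-entropy ambiguity set, distributionally robust chance-constrained optimal power flow (CCOPF) reduces to finding the cheapest dispatch that is feasible for $k$ of $S$ historical samples. We ask how many renewable sites it takes to make this problem hard, and answer the question for the DC model with fixed participation factors. The problem is solvable in polynomial time with one site, and with two sites on a radial network of any size. It is NP-hard with two sites on a single ring, and strongly NP-hard with three sites on a path. If the direction of the line limits reverses only a bounded number of times, any fixed number of sites can be handled exactly on a radial network. Both algorithms extend to approximation schemes on networks with a fixed number of loops.

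## I. Introduction

A system operator must commit to a dispatch before the output of variable renewable energy (VRE) is known. The joint CCOPF problem seeks the cheapest dispatch that meets all generator and line limits simultaneously with a prescribed probability. Brock, Zhang, Lavaei and Sojoudi [1] impose this requirement over a relative-entropy ball around the empirical distribution. They reduce it to enforcing the constraints of the best $k$ out of $S$ samples, and pass the selection to a mixed-integer solver.

The tutorial in [1] has two VRE generators, so its samples are points in a plane. Moreover, the participation factors of the automatic generation control (AGC) are fixed and nonnegative. This raises a question: *when only a few buses are uncertain, can the search over $\binom Sk$ subsets be avoided, however large the network?*

Existing complexity results do not decide this. Luedtke, Ahmed and Nemhauser [2] prove that sample selection is NP-hard for linear programs with a random right-hand side, but their random vector has unbounded dimension. The standard polynomial cases fix the number of decision variables [3], the number of random constraints (through the efficient points of [4]), or the number of discarded samples. None of these is fixed in CCOPF. Hardness results for AC power flow on trees [5] rely on a nonconvexity that the DC model lacks.

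The closest algorithmic work is by Porras *et al.* [6]. They compute planar envelopes for each constraint separately and use them to tighten the mixed-integer program, leaving the joint selection to branch-and-bound. Yi *et al.* [7] also use the fact that each line sees a two-dimensional projection of the forecast error. Further formulations are surveyed in [8]. We exploit how these projections change from one line to the next. Our contributions are the following:

- We classify the problem as polynomial or NP-hard for every fixed number of sites and loops.
- We give exact polynomial algorithms for radial networks. To our knowledge, they are the first for more than one site that allow the numbers of generators, limited lines and discarded samples all to grow.
- We separate two sources of hardness. The difficulty caused by a fixed number of loops disappears when a small tolerance is allowed. The difficulty caused by a third site remains.

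**Table I.** Summary of the results. Reversals and approximation schemes are defined in Section II.

| | radial | fixed number of loops, at least one | any network |
|---|---|---|---|
| one site | polynomial | polynomial | polynomial |
| two sites | polynomial | NP-hard, has a scheme | strongly NP-hard |
| fixed numbers of sites ($\ge2$) and reversals | polynomial | NP-hard, has a scheme | strongly NP-hard |
| three or more sites | strongly NP-hard | strongly NP-hard | strongly NP-hard |

Section II sets up the problem. Section III states the theorems and the lemmas behind the algorithms, Section IV describes the hard networks, and Section V concludes. The proofs are in the Appendix.

**Notation:** We write $[n]=\{1,\dots,n\}$ and use $\mathbf 1$ for the all-ones vector. For flows $\ell$ on oriented lines, $\operatorname{div}_i\ell$ is the net flow out of bus $i$. All data are rational, and $N$ is the length of the input. Convex quadratic programs (QPs) are solved exactly in polynomial time [9].

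## II. Chance-Constrained Optimal Power Flow

### A. Nomenclature

| Symbol | Meaning |
|---|---|
| $[n]$, $\mathcal L$ | Buses and lines of a connected network with positive reactances |
| $c=\lvert\mathcal L\rvert-n+1$ | Number of loops; the network is radial if $c=0$ |
| $w$ | Number of sites, the buses where forecast errors may occur |
| $P$, $\ell$ | Nominal net injections and line flows |
| $\underline P,\overline P$ | Finite generator limits, net of forecast load |
| $\underline\ell,\overline\ell$ | Line limits, possibly infinite |
| $\Omega\ge0$, $\mathbf 1^T\Omega=1$ | AGC participation factors |
| $\xi^1,\dots,\xi^S$ | Samples of the forecast error, supported on the sites |

### B. Formulation

Let $\Phi$ be the matrix of power transfer distribution factors, with the slack bus placed at a site. Its entries lie in $[-1,1]$. If $\mathbf 1^TP=0$, then $\ell=\Phi P$ is the unique flow that has divergence $P$ and obeys Kirchhoff's voltage law. Define the total error and the line errors of sample $j$ by
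$$s^j=\mathbf 1^T\xi^j,\qquad \delta^j=\Phi(\xi^j-s^j\Omega).$$
A dispatch $P$ *serves* sample $j$ if
$$\underline P\le P-s^j\Omega\le\overline P,\qquad \underline\ell\le\Phi P+\delta^j\le\overline\ell. \tag{1}$$
For convex quadratic or linear costs $g_i$, the DC problem of [1] is
$$\min_P\ g(P)=\sum_i g_i(P_i)\quad\text{s.t.}\quad \mathbf 1^TP=0,\quad P\text{ serves at least }k\text{ samples}. \tag{2}$$
As recommended in [1], we take $k\in[S]$ as the input. We do not use the out-of-sample guarantees stated there.

An *$\eta$-solution* is a vector $P$ that costs at most the optimal value of (2), satisfies $|\mathbf 1^TP|\le\eta$, and serves $k$ samples when the line limits are widened by $\eta$. An *approximation scheme* finds an $\eta$-solution of every feasible instance in time polynomial in $N$ and $\Gamma/\eta$, where
$$\Gamma=\max_j|s^j|+\sum_i\big(|\underline P_i|+|\overline P_i|\big).$$

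### C. Corridors and reversals

Repeatedly delete buses of degree one that are not sites. What remains is the *core*. The deleted lines, called *spur lines*, form trees hanging from core buses. The *group* of a core bus consists of that bus and its hanging trees.

The *junctions* are the sites and the buses of degree at least three in the core. They cut the core into paths, possibly closed, which we call *corridors*.

A corridor is *one-way* if it is a single line, or if it can be oriented from one end to the other so that all its lines have $\underline\ell_e=-\infty$. This covers an export corridor whose import limits are known to be redundant. The number of *reversals*, $\rho$, is the least number of additional core buses that must be declared junctions to make every corridor one-way.

## III. Dynamic Programming Approach

Our first theorem is the classification.

**Theorem 1.** *Fix $w\ge1$ and $c\ge0$. On networks with at most $w$ sites and at most $c$ loops, problem (2) is solvable in polynomial time if $w=1$ or $(w,c)=(2,0)$. In every other case it is NP-hard.*

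The case $w=1$ is elementary. The next theorem shows that hardness on a radial network with few sites requires many reversals.

**Theorem 2.** *On radial networks, problem (2) is solvable in time $N^{O(w+\rho)}$. Under the Exponential Time Hypothesis (ETH), it is not solvable in time $f(w)N^{o(w)}$ for any computable $f$, even on paths with $\rho=0$.*

With a tolerance, both algorithms extend to weakly meshed networks.

**Theorem 3.** *For fixed $c$, problem (2) has an approximation scheme if $w=2$, or if $w$ and $\rho$ are fixed. Unless $\mathrm P=\mathrm{NP}$, it has none for $(w,c)=(3,0)$, and none for $(w,\rho)=(2,0)$ with unrestricted $c$.*

The algorithms start from the effect of AGC along a corridor.

**Lemma 4.** *With $\rho$ additional junctions, there are at most $2w+3c+\rho$ corridors. On a spur line, $\delta_e^j$ is a fixed multiple of $s^j$. On a corridor oriented in either direction,*
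$$\delta_e^j=y^j-\omega_es^j, \tag{3}$$
*where $y^j$ is the error on its first line and $\omega_e$ is nondecreasing along the corridor.*

A *range* is a pair $a\le b$ of values among $s^1,\dots,s^S$. Fix a range and let $J=\{j:a\le s^j\le b\}$. A set $T\subseteq J$ *spans* the range if its totals include both $a$ and $b$. By Lemma 4, the generator and spur limits hold for such a set exactly when they hold for the totals $a$ and $b$, and then they hold for all of $J$. Only the core lines remain to be handled.

A choice of *margins* assigns an interval $I_e$ to each core line. The margins *cover* $j\in J$ if $\delta_e^j\in I_e$ for all core lines. A flow *fits* them if $\ell_e+I_e\subseteq[\underline\ell_e,\overline\ell_e]$ for all core lines.

**Definition 1.** A *scan* for a range is an acyclic digraph with a source and a sink, some of whose arcs carry labels $(e,I_e)$. Every source–sink path labels each core line once and visits the lines of each corridor in the order of a fixed orientation. In addition:

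1. The margins on every such path cover at least $k$ samples.
2. If a dispatch serves a spanning set of at least $k$ samples, its flow fits the margins on some such path.

**Lemma 5.** *(a) With two sites, a scan can be built in polynomial time. (b) If the core is divided into $K\ge1$ one-way corridors, a scan can be built in time $N^{O(K)}$.*

Part (a) moves through the lines and counts uncovered samples from consecutive pairs of lines. Part (b) moves through the samples in order of total error and tracks the most restrictive line of each corridor.

The flows are still continuous variables. On a radial network they can be discretized without loss.

**Lemma 6.** *Consider a feasible radial instance whose core is divided into $K\ge1$ corridors. In time $N^{O(K)}$ one can list candidates, each consisting of a range and a set $\Lambda_e$ of $O(n^2S^2)$ rational numbers for every core line. For some candidate, an optimal dispatch serves a spanning set of $k$ samples and has $\ell_e\in\Lambda_e$ on all core lines.*

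The exact algorithms compute shortest paths through the scans, choosing flows from the sets $\Lambda_e$.

**Remark 1.** The count in Lemma 5(a) is the Hunter–Worsley bound [10], [11] along a path. Its exactness for polygons is a planar case of the identities of Naiman and Wynn [12], and dynamic programming over convex polygons appears in [13]. Lemma 6 adapts the regeneration intervals of lot-sizing [14], and Theorem 3 uses knapsack-style rounding. These tools can be combined because of (3): the order in which a corridor's limits appear around the polygon of retained samples is also the order in which generation costs couple its flows.

## IV. Demonstration of Hardness on Simple Networks

### A. Tutorial

Consider a path of three buses with sites and free generators at both ends. Both lines have capacity $F\ge2$. The middle bus is a *load pocket*, with load $2F-1$ and a generator of unit marginal cost. Let $u$ and $v$ be the unused import capacities on its two sides. Its generator must produce $u+v-1$.

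The sample $(1,0,-1)$ requires $u\ge1$, and the sample $(-1,0,1)$ requires $v\ge1$. Either can be served at no cost, but serving both costs one. A pocket therefore encodes a binary choice. A third site creates a second corridor, and one sample can then link the choices of two pockets.

### B. Hard instances

All instances below have equal generator capacities and participation factors $\Omega_i=1/n$. In each, some dispatch serves all the samples, as assumed in [1].

**Proposition 7.** *On a path with three sites, it is NP-hard to distinguish optimal value $0$ from optimal value at least $1$. This holds with symmetric line limits, linear marginal costs in $\{0,1\}$, and polynomially bounded integer limits and samples. There is no approximation scheme unless $\mathrm P=\mathrm{NP}$.*

**Proposition 8.** *With two sites and $\rho=0$, problem (2) is NP-hard on a ring. On a network of parallel paths between the two sites, it is strongly NP-hard and has no approximation scheme unless $\mathrm P=\mathrm{NP}$.*

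**Remark 2.** Proposition 7 is insensitive to small changes in $k$. Fix $\gamma\in(0,1)$, take an instance with $S_0$ samples, repeat every sample $t>S_0^{1/\gamma}$ times, and multiply $k$ by $t$. The number served is now a multiple of $t>S^{1-\gamma}$. Matching the optimal cost thus remains NP-hard when $S^{1-\gamma}$ additional samples may be discarded.

## V. Conclusion

The numbers of sites and loops determine whether the reformulation of [1] can be solved in polynomial time.

1. **Tractability.** AGC orders the line constraints along each corridor. This gives exact algorithms on radial networks and approximation schemes on weakly meshed ones, for two sites or for fixed numbers of sites and reversals.
2. **Hardness.** Unless $\mathrm P=\mathrm{NP}$, one loop rules out an exact polynomial algorithm for two sites, and a third site rules out an approximation scheme even on a path.

These are worst-case results. The polynomials have high degree, and we have not implemented the algorithms. The positive results do not cover AC power flow or optimized participation factors.

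## References

[1] E. Brock, H. Zhang, J. Lavaei, and S. Sojoudi, "Distributionally robust joint chance-constrained optimal power flow using relative entropy," arXiv:2501.03543, 2025.

[2] J. Luedtke, S. Ahmed, and G. L. Nemhauser, "An integer programming approach for linear programs with probabilistic constraints," *Math. Program.*, vol. 122, 2010.

[3] J. Matoušek, "On geometric optimization with few violated constraints," *Discrete Comput. Geom.*, vol. 14, 1995.

[4] D. Dentcheva, A. Prékopa, and A. Ruszczyński, "Concavity and efficient points of discrete distributions in probabilistic programming," *Math. Program.*, vol. 89, 2000.

[5] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[6] Á. Porras, C. Domínguez, J. M. Morales, and S. Pineda, "Tight and compact sample average approximation for joint chance-constrained problems with applications to optimal power flow," arXiv:2205.03370, 2022.

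[7] T. Yi, D. A. Maldonado, and A. Subramanyam, "Chance-constrained DC optimal power flow using constraint-informed statistical estimation," arXiv:2508.21687, 2025.

[8] S. Küçükyavuz and R. Jiang, "Chance-constrained optimization under limited distributional information: A review of reformulations based on sampling and distributional robustness," arXiv:2101.08746, 2022.

[9] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Comput. Math. Math. Phys.*, vol. 20, 1980.

[10] D. Hunter, "An upper bound for the probability of a union," *J. Appl. Probab.*, vol. 13, 1976.

[11] K. J. Worsley, "An improved Bonferroni inequality and applications," *Biometrika*, vol. 69, 1982.

[12] D. Q. Naiman and H. P. Wynn, "Abstract tubes, improved inclusion-exclusion identities and inequalities and importance sampling," *Ann. Statist.*, vol. 25, 1997.

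[13] D. Eppstein, M. Overmars, G. Rote, and G. Woeginger, "Finding minimum area $k$-gons," *Discrete Comput. Geom.*, vol. 7, 1992.

[14] M. Florian and M. Klein, "Deterministic production planning with concave costs and capacity constraints," *Management Sci.*, vol. 18, 1971.

[15] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[16] J. Chen, X. Huang, I. A. Kanj, and G. Xia, "Strong computational lower bounds via parameterized complexity," *J. Comput. System Sci.*, vol. 72, 2006.

## Appendix

### A. Omitted Proofs in Section III

#### 1) Proof of Lemma 4

Before any additional junctions are declared, let there be $K$ corridors and $d$ junctions that are not sites. Suppose $K\ge1$. Counting loops gives $K=w+d-1+c$, and counting degrees gives $2K\ge w+3d$. Hence $d\le w+2c-2$ and $K\le2w+3c-3$. Each additional junction adds one corridor.

A set $G$ of buses containing no site changes its injection by $-s^j\sum_{i\in G}\Omega_i$. Taking $G$ to be the buses beyond a spur line proves the second claim. Taking $G$ to be the group between consecutive corridor lines $e$ and $e'$ gives
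$$\delta_{e'}^j=\delta_e^j-s^j\sum_{i\in G}\Omega_i .$$
Since $\Omega\ge0$, this proves (3). ∎

#### 2) Proof of Lemma 5(a)

Let $\zeta^j$ be the error at the first site. Every line error is a linear function of $(\zeta^j,s^j)$. By (3), the coefficient $\gamma$ of $\zeta^j$ is constant along a corridor. Orient each corridor so that $\gamma\ge0$.

If $\gamma=0$, the errors on the corridor depend only on $s^j$. Give each of its lines the smallest interval containing its errors over $J$. Every spanning set yields the same interval. We label these lines first.

On every other corridor, $\delta_e^j=\gamma(\zeta^j-\lambda_es^j)$ with $\lambda_e$ nondecreasing. Merge these corridors into a list $e_1,\dots,e_m$ sorted by $\lambda_e$, preserving the order within each corridor. Given margins, set $E_0=\emptyset$ and $E_t=\{j\in J:\delta^j_{e_t}\notin I_{e_t}\}$. Then
$$\Big|\bigcup_tE_t\Big|\le\sum_{t=1}^m|E_t\setminus E_{t-1}|. \tag{4}$$

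A node of the scan records $t$, the interval $I_{e_t}$, and the partial sum on the right of (4). Interval endpoints are chosen among the sample errors on that line. We accept if the final sum is at most $|J|-k$. The graph has polynomial size, and (4) gives property 1.

For property 2, let the dispatch serve a spanning set $T$ with $|T|\ge k$. Its flow fits the margins
$$I_e=\Big[\min_{i\in T}\delta^i_e,\ \max_{i\in T}\delta^i_e\Big].$$
These margins cover $T$, so it suffices to prove equality in (4). Equality holds if, for each $j\in J$, the indices $t$ with $j\in E_t$ are consecutive.

Sample $j$ lies above $I_e$ exactly when the concave function
$$\lambda\mapsto \zeta^j-\lambda s^j-\max_{i\in T}(\zeta^i-\lambda s^i)$$
is positive at $\lambda_e$. This happens on consecutive indices. By symmetry, the indices at which $j$ lies below the margin are also consecutive.

Finally, since $T$ spans the range, the convex hull of $\{(s^i,\zeta^i):i\in T\}$ contains a point $(s^j,\zeta^0)$. The line errors of this point lie in all the margins. Thus lying above some margin forces $\zeta^j>\zeta^0$, and lying below some margin forces $\zeta^j<\zeta^0$. At most one of the two occurs, which proves equality. ∎

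#### 3) Proof of Lemma 5(b)

Orient each corridor with several lines so that its lower limits are $-\infty$. Its lines receive margins $(-\infty,h_e]$, and we call $h_e-\delta_e^j$ the *slack* of sample $j$ on line $e$. A corridor with a single line receives a bounded interval. All finite endpoints are chosen among the sample errors on the line.

We process $J$ in order of nonincreasing $s^j$. A node records how many samples have been processed and how many have been counted. It also records a current line and its margin for each corridor. Initial arcs label the first line of every corridor. After that there are two kinds of arcs:

- Process the next sample, and count it if it lies in all $K$ current margins.
- In one corridor, advance from $e$ to the next line $e'$ and choose $h_{e'}$. This is allowed only if no processed sample has smaller slack on $e'$ than on $e$, and no unprocessed sample has larger slack on $e'$ than on $e$.

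We accept when all samples are processed, all lines are labelled, and at least $k$ samples are counted. The graph has size $N^{O(K)}$.

Along a corridor, the slack of a sample is nonincreasing up to the line that is current when the sample is processed, and nondecreasing afterwards. That line therefore has the least slack. Every counted sample is covered, which gives property 1.

For property 2, let the dispatch serve a spanning set $T$ with $|T|\ge k$, and take the smallest margins of the above forms that cover $T$. The flow fits these margins. On a corridor with several lines, $h_e=h(\omega_e)$ for the convex function
$$h(\omega)=\max_{i\in T}(y^i-\omega s^i).$$
Let $-\sigma_e$ be the slope of its chord over $[\omega_e,\omega_{e'}]$, or its right derivative if the endpoints coincide. By convexity, $\sigma_e$ is nonincreasing along the corridor.

Moving from $e$ to $e'$ changes the slack of sample $j$ by
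$$(\omega_{e'}-\omega_e)(s^j-\sigma_e).$$
We may therefore advance when exactly the samples with $s^j\ge\sigma_e$ have been processed. These moments occur in corridor order, and the resulting path counts all of $T$. ∎

#### 4) Proof of Lemma 6

Order dispatches lexicographically by $(g(P),\|P\|^2)$. Every nonempty polytope has a unique least element. It is found by two QPs, because the optimal set of a convex QP is a polytope computable from any optimal solution.

A *pin* is an equation $\ell_e=\overline\ell_e-\delta_e^j$ or $\ell_e=\underline\ell_e-\delta_e^j$, for a core line $e$ and a finite limit. There are at most $2nS$ pins. For a range and a set $B$ of pins, let $P(B)$ be the least balanced dispatch that satisfies $B$ and meets the generator and spur limits for the totals $a$ and $b$, if one exists.

We list one candidate for every range and every set $B_0$ of at most $2K$ pins. Its set $\Lambda_e$ consists of the pin values of $e$ and the flows on $e$ under $P(B)$, for $B=B_0$ and for all sets $B$ of two pins. The size and time bounds follow.

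Choose a set $T$ of $k$ samples served by an optimal dispatch, and take the range it spans. Let $P^*$ be the least balanced dispatch serving $T$. It is optimal for (2). Let $B^*$ consist of the pins with $j\in T$ that $P^*$ satisfies, and call their lines *tight*.

We claim that $P(B^*)=P^*$. Otherwise, move slightly from $P^*$ toward $P(B^*)$. Flows on tight lines do not change, the other core limits remain slack, and the generator and spur limits hold by convexity. The new dispatch serves $T$. By convexity of both criteria it precedes $P^*$, a contradiction.

Let $B_0\subseteq B^*$ pin the first and last tight line of every corridor that has one. Tight lines have their flows in $\Lambda_e$ by construction. Consider any other core line $e$, and let $C$ be its component after the tight lines are deleted.

- If $C$ contains a junction, every line leaving $C$ is the first or last tight line of its corridor. Set $B=B_0$.
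- Otherwise, $C$ lies between two tight lines of one corridor. Let $B$ consist of their pins.

In both cases, $C$ is also a component after only the lines of $B$ are deleted.

On a tree, the pins and the balance equation together amount to prescribing the total injection of each component. The problem defining $P(B)$ therefore separates over components, as does the one defining $P(B^*)$. Their subproblems on $C$ are identical. Hence $P(B)$ and $P^*$ have the same injections in $C$ and the same flows on the lines leaving $C$. They have the same flow on $e$, so this flow lies in $\Lambda_e$. ∎

#### 5) The algorithms of Theorems 1 and 2

With one site, the constraints (1) are affine in $s^j$, so a dispatch serves exactly the samples whose totals lie in some interval. Sort the totals and solve one QP for each of the $S-k+1$ windows of $k$ consecutive samples. This works on every network.

Now consider a radial network with at least two sites. With exactly two sites there is one corridor, and we use Lemma 5(a). For Theorem 2, find the $\rho$ additional junctions by enumeration and use Lemma 5(b), with $K\le2w+\rho$.

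For a range and a core bus $i$, let $\phi_i(p)$ be the least cost at which its group injects a total of $p$ while meeting its generator and spur limits for the totals $a$ and $b$. This is the value of a QP, or $+\infty$.

For each candidate of Lemma 6, enlarge the nodes of the scan to record the flows on the first and the most recently labelled line of each corridor. An arc labelled $(e,I_e)$ now also chooses a flow $\ell_e\in\Lambda_e$ that fits $I_e$. If $e$ follows $e^-$ in its corridor, with bus $i$ between them, the arc costs $\phi_i(\ell_e-\ell_{e^-})$. At the sink, the recorded flows determine the net outflow $p_i$ of each junction along core lines, and we pay $\phi_i(p_i)$.

The enlarged graph is acyclic and has size $N^{O(K)}$. A path of finite cost gives a balanced dispatch of that cost. Since the network is a tree, the chosen flows are its DC flows, so it serves at least $k$ samples by property 1. Conversely, Lemma 6 and property 2 give a candidate and a path whose cost is at most the optimal value. The cheapest path over all candidates therefore solves (2). If no path has finite cost, the instance is infeasible. ∎

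#### 6) The approximation scheme of Theorem 3

Enumerate the ranges, take the scan from Lemma 5, and define $\phi_i$ as above. By Lemma 4, the number $K$ of corridors is bounded in both cases of the theorem. There are at most $K+1$ junctions.

Let $\theta=\eta/(6n)$. We assign each core bus an integer $z_i$ with $|z_i|\le\Gamma/\theta+1$. Its price is the minimum of $\phi_i$ over $[\theta z_i,\theta(z_i+1)]$, which is again the value of a QP.

For a line $e$ in a corridor whose first line is $f$, write $i\prec e$ if $i$ is an interior bus of that corridor preceding $e$. Group injections $p_i$ in the chosen intervals produce the flow $\ell_e$ below, which we estimate by $\hat\ell_e$:
$$\ell_e=\sum_i\Phi_{fi}p_i+\sum_{i\prec e}p_i,\qquad \hat\ell_e=\theta\Big(Z_f+\sum_{i\prec e}z_i\Big),\qquad Z_f=\sum_i\lfloor\Phi_{fi}z_i\rfloor .$$
The unrestricted sums run over core buses. Since $|\Phi_{fi}|\le1$,
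$$|\ell_e-\hat\ell_e|\le3n\theta=\eta/2. \tag{5}$$

Enumerate the $K$ integers $Z_f$ and the values $z_i$ at the junctions. Then run through the scan, choosing each remaining $z_i$ when its bus is passed. Record the partial sums defining each $Z_f$ and the partial sum of the $z_i$ in each corridor. Require $\hat\ell_e$ to fit $I_e$ with the limits widened by $\eta/2$. Accept if the completed sums equal the enumerated $Z_f$ and $|\sum_iz_i|\le n$. The cheapest accepted path is found in time $(N(1+\Gamma/\eta))^{O(K)}$.

For an optimal dispatch, take $z_i=\lfloor p_i/\theta\rfloor$. By property 2 and (5), these integers are accepted, and their total price is at most the optimal value. Conversely, given an accepted path, take the injections attaining its prices. Their imbalance is at most $2n\theta\le\eta$. By property 1 and (5), they serve $k$ samples with the line limits widened by $\eta$. ∎

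The negative parts of Theorems 1 and 3 follow from Propositions 7 and 8. These propositions and the lower bound in Theorem 2 are proved next.

### B. Omitted Proofs in Section IV

We use the NP-completeness of unweighted Max-Cut, Independent Set, and Subset Sum with a prescribed number of items [15].

Throughout, $\Omega_i=1/n$. We specify a sample by a number $\tau$ and line errors $\delta$ that obey the voltage law. They are realized by
$$\xi_i=\operatorname{div}_i\delta+\tau, \tag{6}$$
whose total is $s=n\tau$. In particular, if consecutively numbered lines of a path carry $\delta_e=y-e\tau$, then $\xi$ vanishes at its interior buses.

#### 1) Proof of Proposition 7

*The network.* Take a path with $2m+1$ buses and unit reactances, where line $e$ runs from bus $e$ to bus $e+1$. Every generator has output range $[0,3F]$, with $F$ chosen below. Odd buses have no load and no cost. Bus $2i$ is pocket $i$, with load $2F-1$ and cost equal to its output. Lines $2i-1$ and $2i$ have capacities $F+\alpha_i$ and $F+\beta_i$ in both directions.

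Set $u_i=F-\ell_{2i-1}$ and $v_i=F+\ell_{2i}$. We call these the two *ports* of pocket $i$. The pocket's output is $u_i+v_i-1$. For a sample with $\delta_e=y-e\tau$ on these two lines, the limits on flow into the pocket read
$$u_i\ge y-U_i(\tau),\qquad v_i\ge L_i(\tau)-y, \tag{7}$$
where $U_i(\tau)=\alpha_i+(2i-1)\tau$ and $L_i(\tau)=2i\tau-\beta_i$.

*The layout.* Consider a Max-Cut instance with vertex set $[V]$, edges $\{i_t,j_t\}$ for $t\in[M]$, and target $\kappa\ge1$. Let $H=V+1$ and $R=2H(M+1)$. A *position* is an integer in $[-R,R]$ that is not divisible by $H$. Each pocket is described by a pair giving the positions of its $u$-port and its $v$-port.

- Corridor A has a pocket $(-p,p)$ for every position $p>0$.
- Corridor B has a *copy pocket* $(2H-p,p)$ for every position $p>H$, and a *test pocket* $(2Ht+i_t,\,-2Ht+j_t)$ for every $t\in[M]$.

Every position carries exactly one port of A. In each corridor, order the pockets by increasing second coordinate. The first coordinate then strictly decreases. In B, the test pockets come first, in order of decreasing $t$.

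Join the two corridors end to end. The three sites are their common bus and the two ends of the path.

*Requesting a port.* Associate position $p$ with $\tau=p-R\in[-2R,0]$, and let $\tau_i^u,\tau_i^v$ be the values for pocket $i$. Within each corridor, set
$$\alpha_{i+1}=\alpha_i-2\tau_i^u+1,\qquad \beta_{i+1}=\beta_i+2\tau_i^v+1 .$$
Choose polynomially bounded initial integers large enough that $L_i\le0\le U_i$ on $[-2R,0]$ for all $i$. We have
$$U_{i+1}(\tau)-U_i(\tau)=2(\tau-\tau_i^u)+1,\qquad L_{i+1}(\tau)-L_i(\tau)=2(\tau-\tau_i^v)-1 .$$
The integers $\tau_i^u$ strictly decrease and the integers $\tau_i^v$ strictly increase. Hence, at $\tau_i^u$, the value $U_i$ is below all the other $U$-values of its corridor by at least one. Likewise, at $\tau_i^v$, the value $L_i$ is above all the other $L$-values by at least one.

A sample can therefore *request* a single port. With $\tau=\tau_i^u$ and $y=U_i(\tau)+1$, system (7) requires $u_i\ge1$, and all its other right-hand sides in the corridor are nonpositive. With $\tau=\tau_i^v$ and $y=L_i(\tau)-1$, it requires $v_i\ge1$ in the same way. The choice $y=0$ requests nothing.

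By (6), the two corridors can be given independent values of $y$ with a common $\tau$. One sample can thus request a port of A and a port of B that have the same position.

*The samples.* For each port $b$ of B, let $a$ be the port of A at the same position, and create four samples:

- two requesting both $a$ and $b$;
- one requesting only the other port of $a$'s pocket;
- one requesting only the other port of $b$'s pocket.

If $b$ belongs to a copy pocket, include these four samples $M$ times. Let $Q$ be the number of ports of copy pockets, and put $k_0=2MQ+3M+\kappa$. Add $W$ copies of $\xi=0$, where $W$ exceeds the number of other samples, and set $k=W+k_0$. We may assume $\kappa\le M$, so $k\le S$. Finally, choose a polynomially bounded integer $F$ larger than $2R$ and all $|\delta_e^j|$.

If all ports lie in $[0,1]$ and $u_i+v_i\ge1$ for all $i$, then the generator limits and the limits on flow out of the pockets hold in every sample. In particular, setting every port to one serves all samples.

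*Counting.* A *configuration* opens exactly one port of each pocket. It satisfies a sample if all the requested ports are open. Of the four samples for $b$, it satisfies two if $a$ and $b$ *agree*, meaning that both are open or both are closed. Otherwise it satisfies one.

We claim that some configuration satisfies at least $k_0$ of the requesting samples exactly when the graph has a cut of size at least $\kappa$.

If a port of a copy pocket disagrees, the count is at most $2MQ-M+4M<k_0$. So all these ports must agree. Let $z(p)=1$ if the port of A at $p$ is open, and $z(p)=0$ otherwise. The pockets of A impose $z(-p)=1-z(p)$. Agreement at all copy pockets is possible exactly when $z(2H-p)=1-z(p)$ for $p>H$, that is, when
$$z(p-2H)=z(p)\qquad\text{for all positions }p>H .$$
These relations give $z(2Ht+i)=z(i)=z(-2Ht+i)$ for $i\in[V]$ and $t\in[M]$. Conversely, any values $z(1),\dots,z(V)$ extend to a $2H$-periodic function satisfying both relations.

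Test pocket $t$ can have two agreeing ports if $z(i_t)\ne z(j_t)$, and has exactly one otherwise. The best count for a given $z$ is therefore $2MQ+3M$ plus the size of the cut defined by $z$. This proves the claim.

*The optimal value.* If the cut exists, set the open ports to one and the closed ports to zero. This dispatch serves $k$ samples at cost zero.

Any dispatch serving $k$ samples must serve $\xi=0$, so every pocket's output is nonnegative. If its cost is below one, then $u_i+v_i<2$ for every $i$, and at most one port of each pocket reaches one. Opening these ports, and an arbitrary port in each remaining pocket, gives a configuration satisfying at least $k_0$ requesting samples. The cut then exists.

The same argument applies to a $\tfrac14$-solution of cost at most zero. There $u_i+v_i=1$, and a port requested by a served sample must reach $\tfrac34$. Since $\Gamma$ is polynomially bounded, an approximation scheme would decide Max-Cut. ∎

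#### 2) Proof of Proposition 8

Both constructions join the two sites by one or more chains and by a direct line, numbered $0$, of unit reactance. All lines are oriented from the first site to the second. Sample $p$ has $\tau=-2p$, and its error on the $e$-th line of every chain is
$$\delta_e^p=1-p^2+2pe=e^2+1-(e-p)^2. \tag{8}$$
The voltage law determines its error on line $0$. By (6), the sample is supported on the two sites. The generator limits are identical and wide enough not to bind at any dispatch constructed below. Line limits that are not mentioned are infinite, so $\rho=0$.

*The ring.* Given integers $a_1,\dots,a_m\ge2$, we ask whether $q$ of them sum to $A$. Use one chain of $m$ lines, with reactances $a_1-1,a_2,\dots,a_m$ and upper limits $e^2+1$. The chain flows parametrize the balanced dispatches. By the voltage law, the injection at the first site is
$$P_1=\ell_0+\ell_1=\sum_{e=1}^ma_e\ell_e .$$

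Include the samples (8) for $p\in[m]$. For each $p$, also include $q+1$ copies of the sample with the same $\tau$ and chain errors $\delta_e^p-1$. Set $k=S-q$ and
$$g(P)=(P_1-A)^2+q-\sum_{e=1}^m(\Phi P)_e .$$
The last sum is linear in $P$, so $g$ is a separable convex quadratic. The dispatch $P=0$ serves all samples.

A feasible dispatch must serve every repeated sample, which is equivalent to $\ell_e\le1$ for all $e\in[m]$. Given this, it serves sample $p$ exactly when $\ell_p\le0$. At most $q$ samples are unserved. Hence $\sum_{e=1}^m\ell_e\le q$, with equality exactly when the chain flows are the indicator vector of a set of size $q$. Every such indicator vector is feasible. The optimal value is therefore zero exactly when $q$ of the integers sum to $A$.

*Parallel paths.* Given a graph on $[V]$ with $V\ge3$, we ask for an independent set of size $\kappa$. For each edge $\{i,j\}$ with $i<j$, use a chain of $V$ lines of unit reactance. Its $e$-th line has upper limit $e^2$ if $e\in\{i,j\}$, and $e^2+1$ otherwise. Line $0$ has lower limit $1-V$.

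The sites have no cost, and neither does the bus between lines $i$ and $i+1$ of the chain for $\{i,j\}$. Every other bus has cost equal to its squared injection. Include the samples (8) for $p\in[V]$ and $V+1$ copies of $\xi=0$. Set $k=V+1+\kappa$. All data are polynomially bounded.

Every feasible dispatch serves $\xi=0$, so $\ell_0\ge1-V$. The other samples then also meet the limit on line $0$, because
$$\delta_0^p=\sum_{e=1}^V\delta_e^p=V\big(1+p(V+1-p)\big)>0.$$
On the chain for $\{i,j\}$, sample $p$ requires $\ell_p\le-1$ if $p\in\{i,j\}$. All other chain limits hold whenever the flows are nonpositive. Thus putting flow $-1$ on lines $i$ and $j$ of each chain, and zero on its other lines, gives $\ell_0=-2$ and serves all samples.

At zero cost, each chain carries one flow $\lambda$ on lines $1,\dots,i$ and another flow $\mu$ on the rest, with
$$i\lambda+(V-i)\mu=\ell_0\ge1-V .$$
Serving both $i$ and $j$ would force $\lambda,\mu\le-1$, which is impossible. The served vertices are therefore independent.

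Conversely, take an independent set and put $\ell_0=1-V$. On the chain for $\{i,j\}$, use $(\lambda,\mu)=(-1,\,-1+\frac1{V-i})$ if $j$ is outside the set, and $(-1+\frac1i,\,-1)$ otherwise. This serves $\xi=0$ and the whole set at zero cost.

With tolerance $\eta$, serving both $i$ and $j$ at zero cost would require $1-V-\eta\le V(-1+\eta)$. This fails for $\eta=1/(V+2)$. An approximation scheme would therefore decide Independent Set. ∎

#### 3) The lower bound in Theorem 2

Under ETH, no algorithm decides in time $f(m)V^{o(m)}$ whether a graph on $[V]$ has a clique of size $m$ [16]. Take the path with $m\ge2$ pockets from the proof of Proposition 7, with $F=2$ and $\alpha_i=\beta_i=0$. Make every bus a site. Then $w=2m+1$, and $\rho=0$ because every corridor is a single line.

All samples have $\tau=0$. By (6), a sample can impose arbitrary lower bounds in $[0,1]$ on the ports. For each pair $i<i'$ of pockets and each ordered pair $(p,p')$ of adjacent vertices, create a sample requiring
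$$u_i\ge\frac pV,\qquad v_i\ge1-\frac pV,\qquad u_{i'}\ge\frac{p'}V,\qquad v_{i'}\ge1-\frac{p'}V,$$
with lower bound zero on all other ports. Set $k=\binom m2$.

A feasible dispatch of cost zero has $u_i+v_i=1$ for all $i$. It can serve the displayed sample only if $u_i=p/V$ and $u_{i'}=p'/V$. It thus serves at most one sample for each pair of pockets, and so must serve exactly one. The vertices $Vu_1,\dots,Vu_m$ are then pairwise adjacent.

Conversely, a clique $p_1,\dots,p_m$ gives a feasible dispatch of cost zero through $u_i=p_i/V$ and $v_i=1-u_i$. The instance has size polynomial in $V$, so an algorithm running in time $f(w)N^{o(w)}$ would contradict ETH. ∎
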